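\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ed}{\mathcal{E}_d}
\newcommand{\Hz}{\mathcal{H}}
\newcommand{\dd}{\,\mathsf{d}}

\title{One Bidding Plan for Both First and Second Price Auctions --\\
Exact Worst Case Limits for Impression Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how cheaply a single bidding plan can fulfill time constrained impression contracts under both the first and the second price payment rule. We use the fluid model of Kinnear, Mazumdar and Marbach, with the same supply curves under both rules. Those authors found in simulations that the two problems have almost the same solution, and advised planning for a second price auction in either case. We determine the worst case limits of this advice and of any replacement for it. For supply curves of price elasticity at least $1/d$, and for every $d>0$, we find the exact set of pairs $(A,B)$ such that one plan can always come within a factor $A$ of the first price optimum and a factor $B$ of the second price optimum. As $d\to\infty$, the best common factor is $(1+o(1))\sqrt{d/\ln d}$. This asymptotic lower bound needs only one contract and two time independent log-concave curves, so convexity alone gives no constant guarantee. If each item type follows its own unknown rule, the best factor rises to $(1+o(1))\,d/(2\ln d)$. Finally, for prices with increasing hazard rates the safe advice is the opposite one: a first price optimal plan loses at most a factor of $2$ in a second price auction, which is tight, while the loss in the other direction is unbounded.
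\end{abstract}

\section{Introduction}
Much of the advertising space on the internet is sold one impression at a time through real-time bidding. Advertisers often delegate their bidding to a Demand Side Platform (DSP), which signs contracts to deliver a given number of items, of given types, by a given deadline. The DSP keeps whatever it does not spend, so it looks for the cheapest plan of bids and allocations that meets its obligations.

The cost of a plan depends on the payment rule. The winner is charged its own bid in a \textit{first price} auction, and the highest competing bid in a \textit{second price} auction. The second price planning problem is the simpler one. It is always convex, and its optimal bids change only at contract deadlines. The first price problem is convex only under a condition on the supply curves, and its bids must follow the shape of those curves through time.

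Kinnear, Mazumdar and Marbach \cite{kmm} developed both problems in one model. In simulations on market data, the second price solution performed about as well in a first price auction as the first price solution did, and they concluded that a DSP can plan for a second price auction whichever rule it faces. They note that the solutions can differ on synthetic curves, but do not bound the resulting loss.

In this paper we ask how far that conclusion can be made into a theorem. To make the question as favorable as possible, we let the DSP use \textit{any} plan, including a compromise that is optimal for neither rule. We also give it full knowledge of the supply curves, and keep those curves the same under both rules, as in the simulations of \cite{kmm}. Our only requirement is that one plan be used for both auctions.

\paragraph{Related Work}
Minimum cost contract fulfillment was studied for static second price auctions in \cite{tmm}, and was extended to deadlines, time varying supply and first price auctions in \cite{kmm}. The papers \cite{lobos,susan} optimize bids under more general payment rules, with the bids adapted to the rule in force.

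The closest quantitative results concern selfish routing. If an inverse supply curve is read as a latency function, then the first price cost is the total latency, and the second price cost is the potential of Beckmann, McGuire and Winsten \cite{bmw}. The first price loss of the second price plan is therefore a price of anarchy. For polynomial latencies of degree $d$ its worst case is $(1-d(d+1)^{-1-1/d})^{-1}\sim d/\ln d$, and it is attained on two parallel links \cite{roughgarden,css}. This known value is one end point of our frontier. Objectives that interpolate between total latency and potential appear in \cite{chenkempe,jalota}. In particular, Jalota et al.\ \cite{jalota} bound the total latency and the unfairness of the interpolated flow. We know of no earlier work that determines how well the two objectives can be approximated together.

Simultaneous approximation of two objectives is a familiar question in scheduling \cite{steinwein}, and for the revenue and welfare of a seller \cite{dp,dpps,aks}, where hazard rate conditions also lead to constant factors. Our proofs borrow three ideas. The reduction to two resources, one with a constant price, follows Roughgarden \cite{roughgarden}. Bounding an optimum by rescaled multipliers is dual fitting, see e.g., \cite{km}. Price distributions that leave a bidder indifferent among its bids are standard in the worst case analysis of first price auctions, see e.g., \cite{hht}.

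\paragraph{Contributions}
Our contributions are threefold. Firstly, we reduce the question, for any family of curves that can approximate a fixed price, to an inequality about a single curve. We solve this inequality for curves of elasticity at least $1/d$, which gives the exact frontier of guarantees for every $d$. Secondly, we show that the best common factor for these curves grows as $\sqrt{d/\ln d}$, with leading constant $1$, even if they are also log-concave. A compromise thus improves the known factor $d/\ln d$ to its square root and no further, and no constant factor is possible under the assumptions of \cite{kmm}. Thirdly, we give exact answers for two variations: elastic supply with an unknown payment rule for each item type, and prices with increasing hazard rates.

\paragraph{Outline}
Sections \ref{sec:curves} and \ref{sec:definition} describe the model. Section \ref{sec:reduction} gives the reduction, Section \ref{sec:frontier} the exact frontier, and Section \ref{sec:separation} its growth rate. Section \ref{sec:variations} treats the two variations and Section \ref{sec:conclusions} concludes. All proofs are in the appendix.

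\section{The General Problem of Bidding for Two Auctions}
We adopt the model of \cite{kmm}. There are $M$ item types and $N$ contracts. Contract $i$ requires $C_i>0$ items, of types in $\A_i\subseteq[M]$, by time $T_i$. We write $T=\max_i T_i$.

\subsection{Supply Rate Curves and Hybrid Cost Functions}
\label{sec:curves}
A \textit{supply curve} is a continuous non-decreasing function $W:\R_+\to\R_+$, where $W(x)$ is the rate at which a bid of $x$ wins items. Let $I(x)=\int_0^x W(v)\dd v$. For $\theta\in[0,1]$, define the cost rate
\[
f_\theta(x)=xW(x)-(1-\theta)I(x).
\]
Then $f_1$ is the \textit{first price} cost, $f_0$ is the \textit{second price} cost, and $f_\theta=\theta f_1+(1-\theta)f_0$ is a hybrid of the two. The \textit{surplus} at a value $p\ge0$ is
\begin{equation}
\label{eqn:surplus}
u_\theta(p)=\sup_{x\ge0}\,\bigl[pW(x)-f_\theta(x)\bigr]=\max_{0\le x\le p}\,\bigl[(p-x)W(x)+(1-\theta)I(x)\bigr].
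\end{equation}
Bids above $p$ can be ignored because $I(x)-I(p)\le(x-p)W(x)$ for $x>p$. The surplus is the conjugate acquisition cost $\Lambda^*$ of \cite{kmm}, and it satisfies $0\le u_1\le u_\theta\le u_0=I$. We write $u_\theta(p;W)$ when the curve needs to be named.

\subsection{Problem Definition}
\label{sec:definition}
Type $j$ has a supply curve $W_j(\cdot,t)$ at time $t$, with cost rates $f_{j,\theta}(\cdot,t)$. A \textit{plan} $\pi$ consists of measurable bids $x_{ij}(t)\ge0$ and allocations $\gamma_{ij}(t)\ge0$. We require that $\sum_i\gamma_{ij}(t)\le1$, that $\gamma_{ij}(t)=0$ unless $j\in\A_i$ and $t<T_i$, and that the deliveries and costs
\[
S_i(\pi)=\sum_j\int_0^T\gamma_{ij}(t)W_j(x_{ij}(t),t)\dd t,\qquad
J_\theta(\pi)=\sum_{i,j}\int_0^T\gamma_{ij}(t)f_{j,\theta}(x_{ij}(t),t)\dd t
\]
be finite. A plan is \textit{feasible} if $S_i(\pi)\ge C_i$ for all $i$, which does not depend on the payment rule. We let $J_\theta^\star$ be the infimum of $J_\theta$ over feasible plans. Every instance is assumed to satisfy the following.

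\begin{assumption}[Integrable and Adequate Supply]
\label{ass:supply}
Each $W_j(x,\cdot)$ is integrable on $[0,T]$, and some plan has $S_i(\pi)>C_i$ for every $i$.
\end{assumption}

\begin{definition}[Guarantees]
Let $\W$ be a family of supply curves and let $A,B\ge1$. The pair $(A,B)$ is a \textit{guarantee} for $\W$ if, for every instance with all $W_j(\cdot,t)\in\W$ and for every $\epsilon>0$, some feasible plan satisfies
\begin{equation}
\label{eqn:guarantee}
J_1(\pi)\le AJ_1^\star+\epsilon\qquad\text{and}\qquad J_0(\pi)\le BJ_0^\star+\epsilon.
\end{equation}
\end{definition}

The set of guarantees is closed, and a guarantee remains one when $A$ or $B$ is increased. The advice of \cite{kmm} corresponds to $B=1$. The slack $\epsilon$ only serves to avoid questions of attainment.

\begin{remark}[Randomization]
Lotteries over finitely many plans add nothing, since their expected deliveries and costs can be reproduced by switching between the plans over time (Lemma \ref{lem:duality}). For the same reason, we do not need the first price problem to be convex.
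\end{remark}

\subsection{Reduction to Two Item Types}
\label{sec:reduction}
We say that $\W$ \textit{approximates fixed prices} if, for all $p,C,\epsilon>0$, it contains a curve $Z$ with $Z(p)\ge C$ and $\int_0^pZ\le\epsilon$. Such a curve offers $C$ items, almost all at a price close to $p$. The curves $C(x/p)^n$ with $n$ large are an example.

\begin{proposition}[Two Item Types Suffice]
\label{prop:reduction}
Suppose that $\W$ approximates fixed prices, and let $A,B\ge1$. The following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(A,B)$ is a guarantee for $\W$.
\item[(b)] The requirement \eqref{eqn:guarantee} can be met, for every $\epsilon>0$, on every instance with one contract and two time independent curves from $\W$.
\item[(c)] For every $W\in\W$, $p>0$ and $\theta\in(0,1/A)$,
\begin{equation}
\label{eqn:criterion}
A\theta\,u_1(p)+B(1-\theta)\,u_0(\beta p)\le u_\theta(p),\qquad\text{where }\ \beta=\frac{1-A\theta}{B(1-\theta)}.
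\end{equation}
\end{enumerate}
\end{proposition}

Thus deadlines, overlapping targeting and time variation play no part in the worst case. Condition (c) comes from the optimal dual variables, which are called pseudo-bids in \cite{kmm}. We take the pseudo-bids of a hybrid auction, use them unchanged to bound $J_1^\star$ from below, and multiply them by $\beta$ to bound $J_0^\star$ from below.

\subsection{The Exact Frontier for Elastic Supply}
\label{sec:frontier}
\begin{definition}[Elastic Supply]
For $d>0$, let $\Ed$ be the family of supply curves for which $W(x)/x^{1/d}$ is non-decreasing on $(0,\infty)$.
\end{definition}

For a positive differentiable curve this says that the price elasticity $xW'(x)/W(x)$ is at least $1/d$. Equivalently, the first price marginal cost $g(x)=x+W(x)/W'(x)$, which relates bids to pseudo-bids in \cite{kmm}, is at most $(d+1)x$. The following is our main result.

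\begin{proposition}[Exact Frontier]
\label{prop:frontier}
Let $d>0$ and $A,B\ge1$. The pair $(A,B)$ is a guarantee for $\Ed$ if and only if
\begin{equation}
\label{eqn:frontier}
\frac{d}{d+1}\Bigl[B-1+A\theta\Bigl(\frac{1+\theta d}{1+d}\Bigr)^{1/d}\Bigr]
\le\Bigl(\frac{B\theta d}{1+\theta d}\Bigr)^{\theta}\Bigl(\frac{A\theta+B(1-\theta)-1}{1-\theta}\Bigr)^{1-\theta}
\end{equation}
for every $\theta\in(0,1)$ such that $A\theta+B(1-\theta)/(1+\theta d)<1$.
\end{proposition}

Each inequality in this family comes from one explicit curve.

\begin{example}[The Extremal Curve]
Fix $\theta\in(0,1)$, put $\xi=1/(1+\theta d)$, and let
\begin{equation}
\label{eqn:extremal}
V(x)=\begin{cases}(x/\xi)^{1/d}, & 0\le x\le\xi,\\[2pt] \bigl((1-\xi)/(1-x)\bigr)^{\theta}, & \xi\le x<1.\end{cases}
\end{equation}
The first piece is as inelastic as $\Ed$ allows. On the second piece, a bidder with value $1$ in the hybrid auction is indifferent among all bids. The worst instances pair a truncation of $V$ with an item type whose price is essentially fixed at $1$. A second price bidder wants to buy everything from $V$, since raising its bid costs it only the price of the extra items. A first price bidder pays the raise on every item it wins, and so it wants to move part of its demand to the expensive type.
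\end{example}

The two ends of the frontier describe a DSP that insists on optimality under one of the rules.

\begin{proposition}[End Points]
\label{prop:ends}
Let $d>0$. The pair $(A,1)$ is a guarantee for $\Ed$ if and only if $A\ge P_d$, where $P_d=(1-d(d+1)^{-1-1/d})^{-1}$. The pair $(1,B)$ is a guarantee for $\Ed$ if and only if $B\ge Q_d$, where $1/Q_d$ is the unique solution $\beta\in(1/(d+1),1)$ of
\begin{equation}
\label{eqn:Q}
(d+1)\int_{1/(d+1)}^{\beta}\frac{(d+1)x-1}{1-x}\dd x=1-\beta.
\end{equation}
Moreover, $Q_d/d\to\sqrt2-1$ as $d\to\infty$.
\end{proposition}

The constant $P_d$ is the price of anarchy of \cite{roughgarden}, and we include it only to locate it on the frontier.

\subsection{Separation Between First and Second Price Auctions}
\label{sec:separation}
Let $R_d$ be the least $R$ such that $(R,R)$ is a guarantee for $\Ed$. For $d=1$ we have $P_1=4/3$, and numerical evaluation of the formulas above gives $Q_1\approx1.39$ and $R_1\approx1.09$. A compromise is therefore very effective when supply is elastic. The next result shows how its value declines as supply becomes inelastic.

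\begin{proposition}[Growth of the Frontier]
\label{prop:growth}
Let $d>0$ and $A,B\ge1$.
\begin{enumerate}
\item[(i)] If $2A(B-1)\,\frac{d}{d+1}\,(1-A^{-1/d})\ge1$, then $(A,B)$ is a guarantee for $\Ed$.
\item[(ii)] For every $\delta\in(0,1)$ there is an $A_0$, depending only on $\delta$, with the following property. If $A\ge A_0$ and $2AB\ln A\le(1-\delta)d$, then $(A,B)$ fails on an instance with one contract and two time independent curves from $\Ed$ that are strictly log-concave on $(0,\infty)$.
\end{enumerate}
Consequently, as $d\to\infty$,
\[
R_d=(1+o(1))\sqrt{\frac{d}{\ln d}},
\]
and the same formula holds if $\Ed$ is restricted to its strictly log-concave members.
\end{proposition}

More generally, when $A,B\to\infty$ with $A\le d$, parts (i) and (ii) place the frontier at $2AB\ln A=(1+o(1))d$. For comparison, an upper bound of $\sqrt{d+1}$ on $R_d$ is elementary: since $f_0\le f_1\le(d+1)f_0$ on $\Ed$, the losses of the two optimal plans, each in the other auction, have product at most $d+1$.

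\begin{remark}[The Assumptions of \cite{kmm}]
\label{rem:assumptions}
In \cite{kmm}, curves are positive on all of $\R$ and vanish at $-\infty$. For first price auctions they are also strictly $2$-concave, meaning that $1/W$ is strictly convex. The instance in (ii) can be given these properties. Both of its curves are differentiable, strictly increasing and unbounded on $(0,\infty)$. For a small $\tau>0$, replace each of them on $(-\infty,\tau]$ by
\[
W(\tau)\exp\bigl(c(x-\tau)-(x-\tau)^2\bigr),\qquad c=W'(\tau)/W(\tau).
\]
The new curves are strictly log-concave on $\R$, and hence strictly $2$-concave. Negative bids achieve nothing that a zero bid with a smaller allocation cannot. On $\R_+$ each curve moves by at most $W(\tau)$, which tends to $0$ with $\tau$, and it is unchanged at the bids used in the proof. The strict inequality behind the lower bound therefore persists. So \textit{no constant pair $(A,B)$ is a guarantee under the assumptions of \cite{kmm}}.
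\end{remark}

\section{Other Payment Rules and Price Distributions}
\label{sec:variations}
In this section we first let the payment rule vary across item types (Section \ref{sec:typewise}), and then replace the elasticity bound by a hazard rate condition (Section \ref{sec:hazard}).

\subsection{Type Dependent Payment Rules}
\label{sec:typewise}
A DSP may buy different item types on different exchanges. For a vector $\vartheta\in[0,1]^M$, define $J_\vartheta$ and $J_\vartheta^\star$ by using the cost rate $f_{j,\vartheta_j}$ for type $j$. We call $R\ge1$ a \textit{typewise guarantee} for $\W$ if, for every instance with curves in $\W$ and every $\epsilon>0$, some feasible plan satisfies $J_\vartheta(\pi)\le RJ_\vartheta^\star+\epsilon$ for all $\vartheta\in\{0,1\}^M$.

\begin{proposition}[Typewise Guarantees]
\label{prop:typewise}
Let $d>0$. A number $R\ge1$ is a typewise guarantee for $\Ed$ if and only if
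\begin{equation}
\label{eqn:typewise}
\frac{d}{d+1}\Bigl[R-1+\theta\Bigl(\frac{1+\theta d}{(1+d)R}\Bigr)^{1/d}\Bigr]\le\Bigl(\frac{R\theta d}{1+\theta d}\Bigr)^{\theta}(R-1)^{1-\theta}
\end{equation}
for every $\theta\in(0,1)$ with $1+\theta d>R$. As $d\to\infty$, the least such $R$ is $(1+o(1))\,d/(2\ln d)$.
\end{proposition}

The square root gain of Proposition \ref{prop:growth} thus depends on all types sharing one rule. Without that knowledge, the best factor is asymptotically half of $P_d$.

\subsection{Increasing Hazard Rates}
\label{sec:hazard}
A bounded curve that is not identically zero belongs to no $\Ed$. A natural family of bounded curves is $\Hz$, consisting of the curves $\lambda F$ where $\lambda>0$, $F$ is a continuous distribution function with $F(0)=0$, and $-\ln(1-F)$ is convex where it is finite. It includes uniform and exponential prices, as well as Weibull and gamma prices of shape at least $1$.

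\begin{proposition}[Planning for First Price Is the Safe Choice]
\label{prop:hazard}
On every instance with curves in $\Hz$, every feasible plan with $J_1(\pi)=J_1^\star$ satisfies $J_0(\pi)\le2J_0^\star$. The pair $(1,B)$ is a guarantee for $\Hz$ if and only if $B\ge2$. In contrast, $(A,1)$ is not a guarantee for $\Hz$ for any $A$.
\end{proposition}

\section{Conclusions}
\label{sec:conclusions}
We have determined how well one plan can serve both a first and a second price auction in the model of \cite{kmm}, when the supply curves are common to both rules and have elasticity at least $1/d$. The worst case involves one contract and two item types, the frontier of guarantees is given by \eqref{eqn:frontier}, and the best common factor grows as $\sqrt{d/\ln d}$. These results do not conflict with the simulations of \cite{kmm}. They show that the agreement observed there reflects the data, and cannot follow from convexity and duality alone. For prices with increasing hazard rates, a constant guarantee is obtained by planning for the first price auction.

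Some limits should be noted. The extremal curve \eqref{eqn:extremal} is not $2$-concave, so for log-concave curves in $\Ed$ we have found the best common factor only to leading order. Its exact value is characterized by Proposition \ref{prop:reduction}, but we have not evaluated it. We have also not considered random arrivals, or competitors who react to the payment rule.

\appendix
\section{Duality and the Extremal Curve}

\subsection{Duality}
For pseudo-bids $\rho\in\R_+^N$, let $\mu_j(t)=\max\{\rho_i: j\in\A_i,\ t<T_i\}$, where an empty maximum is $0$. For $\vartheta\in[0,1]^M$, define
\[
D_\vartheta(\rho)=\rho\cdot C-\sum_j\int_0^Tu_{\vartheta_j}\bigl(\mu_j(t);W_j(\cdot,t)\bigr)\dd t.
\]
This is finite because $u_\theta(p)\le pW(p)$. A scalar subscript stands for a constant vector. The next lemma is the duality theorem of \cite{kmm}, adapted to hybrid costs that need not be convex.

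\begin{lemma}[Convexity and Duality]
\label{lem:duality}
As $\pi$ ranges over all plans, the vectors consisting of the deliveries $S_i(\pi)$ and the first and second price costs of each type form a convex set. Moreover, $J_\vartheta^\star=\max_{\rho\ge0}D_\vartheta(\rho)$ for every $\vartheta\in[0,1]^M$.
\end{lemma}

\begin{proof}
The vectors of two plans are the integrals of integrable functions $\phi,\psi:[0,T]\to\R^{N+2M}$. Lyapunov's theorem \cite[Thm.~5.5]{rudin} states that the range of a finite nonatomic measure with values in $\R^n$ is convex. Hence, for $\lambda\in[0,1]$, there is a measurable set $E$ with $\int_E(\phi-\psi)=\lambda\int_0^T(\phi-\psi)$. Following the first plan on $E$ and the second elsewhere gives the required convex combination.

For any plan and any $\rho\ge0$,
\begin{equation}
\label{eqn:lagrangian}
J_\vartheta(\pi)=\rho\cdot S(\pi)-\sum_j\int_0^T\sum_i\gamma_{ij}\bigl[\rho_iW_j(x_{ij},t)-f_{j,\vartheta_j}(x_{ij},t)\bigr]\dd t.
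\end{equation}
The inner sum is at most $u_{\vartheta_j}(\mu_j(t))$. We can approach this bound by allocating type $j$ at time $t$ to a contract that attains $\mu_j(t)$, if there is one, and placing the best of the first $n$ bids in an enumeration of $\mathbb{Q}_+$ that starts at $0$. By continuity in the bid and monotone convergence,
\[
\inf_\pi\,\bigl[J_\vartheta(\pi)+\rho\cdot(C-S(\pi))\bigr]=D_\vartheta(\rho).
\]
In particular $D_\vartheta(\rho)\le J_\vartheta^\star$.

The set of pairs $(c,s)$ with $c\ge J_\vartheta(\pi)$ and $s\le S(\pi)$ for some plan $\pi$ is convex, and $(J_\vartheta^\star,C)$ is not in its interior. Separation gives a nonzero $(\lambda,\rho)\ge0$ with $\lambda J_\vartheta(\pi)-\rho\cdot S(\pi)\ge\lambda J_\vartheta^\star-\rho\cdot C$ for all $\pi$. Assumption \ref{ass:supply} excludes $\lambda=0$, so $D_\vartheta(\rho/\lambda)\ge J_\vartheta^\star$.
\end{proof}

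\subsection{The Extremal Curve}
Given $d>0$ and $\theta\in(0,1)$, we use the curve $V$ of \eqref{eqn:extremal} and the notation
\[
U=\frac{d}{d+1},\qquad \xi=\frac1{1+\theta d},\qquad r=\frac{1+\theta d}{1+d},\qquad G(\beta)=\int_\xi^\beta\bigl(V(x)-U\bigr)\dd x.
\]
Note that $\theta\le r\le1$. Since $\int_0^\xi V=U\xi$, we have $\int_0^\beta V=U\beta+G(\beta)$ for $\beta\in[\xi,1]$. We record three further facts.

First, the function $(1-x)V(x)+(1-\theta)\int_0^xV$ has derivative $(1-x)V'-\theta V$, which is positive on $(0,\xi)$ and zero on $(\xi,1)$. Its value at $\xi$ is $\xi(\theta d+(1-\theta)U)=U$. Hence
\begin{equation}
\label{eqn:indifference}
(1-x)V(x)+(1-\theta)\int_0^xV\le U\quad\text{on }[0,1),\quad\text{with equality on }[\xi,1).
\end{equation}
Second, for $\alpha\in(0,1]$, differentiation gives
\begin{equation}
\label{eqn:power}
\max_{x\ge0}\,(\alpha-x)(x/\xi)^{1/d}=U\alpha(\alpha r)^{1/d},\quad\text{attained at }x=\frac{\alpha}{d+1}\le\xi.
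\end{equation}
Third, for $\xi\le\beta<1$,
\begin{equation}
\label{eqn:Gbounds}
\frac{\theta(\beta-\xi)^2}{2}\le G(\beta)\le\frac{\theta\beta^2}{2(1-\beta)}.
\end{equation}
For the lower bound, $V$ is convex on $[\xi,1)$, so there $V(x)-U\ge V(x)-1\ge\theta(x-\xi)/(1-\xi)$. For the upper bound, Bernoulli's inequality gives $V(x)-1\le\theta(x-\xi)/(1-\beta)$ on $[\xi,\beta]$. Also $1-U\le1/d=\theta\xi/(1-\xi)\le\theta\xi/(1-\beta)$. Adding these gives $V(x)-U\le\theta x/(1-\beta)$, which we integrate.

\begin{lemma}[Comparison with the Extremal Curve]
\label{lem:extremal}
Let $\theta\in(0,1)$, $a\ge0$, $B\ge1$ and $b=B(1-\theta)$. Let $\alpha,\beta\in(0,1]$ satisfy $a\alpha+b\beta=1$, and consider the inequality
\begin{equation}
\label{eqn:general}
a\,u_1(\alpha p)+b\,u_0(\beta p)\le u_\theta(p).
\end{equation}
If $\beta\le\xi$, it holds for all $W\in\Ed$ and $p\ge0$. If $\beta>\xi$, it holds for all $W\in\Ed$ and $p\ge0$ if and only if
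\begin{equation}
\label{eqn:Gform}
b\,G(\beta)\le a\alpha U\bigl(1-(\alpha r)^{1/d}\bigr),
\end{equation}
or equivalently,
\begin{equation}
\label{eqn:closedform}
U\bigl[B-1+a\alpha(\alpha r)^{1/d}\bigr]\le\bigl(B(1-\xi)\bigr)^{\theta}\bigl(B(1-\beta)\bigr)^{1-\theta}.
\end{equation}
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. For $p>0$, the curve $W(p\,\cdot)$ belongs to $\Ed$ and $u_\theta(qp;W)=p\,u_\theta(q;W(p\,\cdot))$. We may therefore take $p=1$.

\textit{The case $\beta\le\xi$.} For $W\in\Ed$ we have $W(v)\le W(x)(v/x)^{1/d}$ when $v\le x$. Thus $I(x)\le UxW(x)$, which gives $f_1\le(d+1)f_0$ and hence $f_\theta\le f_0/\xi\le f_0/\beta$. It follows that $u_0(\beta)=\beta\sup_x[W-f_0/\beta]\le\beta u_\theta(1)$. In the same way, $f_\theta\le f_1/\alpha$ gives $u_1(\alpha)\le\alpha u_\theta(1)$. Since $a\alpha+b\beta=1$, this proves \eqref{eqn:general}.

From now on $\beta>\xi$. Using $a\alpha+b\beta=1$, we can write \eqref{eqn:Gform} as
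\begin{equation}
\label{eqn:Vform}
aU\alpha(\alpha r)^{1/d}+b\int_0^\beta V\le U.
\end{equation}
By \eqref{eqn:indifference}, and by continuity if $\beta=1$, we have $(1-\theta)\int_0^\beta V=U-(1-\xi)^\theta(1-\beta)^{1-\theta}$. Substituting this shows that \eqref{eqn:Vform} is equivalent to \eqref{eqn:closedform}.

\textit{Sufficiency.} Let $W\in\Ed$, and define $w$ by
\[
(1-\xi)w+(1-\theta)I(\xi)=u_\theta(1).
\]
Taking the bid $\xi$ in \eqref{eqn:surplus} shows that $w\ge W(\xi)$. The elasticity bound then gives $W\le wV$ on $[0,\xi]$. Put $\Delta=\int_0^\xi(wV-W)\ge0$. By \eqref{eqn:indifference} at $x=\xi$,
\begin{equation}
\label{eqn:c1}
u_\theta(1)=wU-(1-\theta)\Delta.
\end{equation}
Taking a bid $x\in[\xi,1)$ in \eqref{eqn:surplus} gives
\begin{equation}
\label{eqn:tail}
(1-x)W(x)+(1-\theta)\int_\xi^xW\le(1-\xi)w.
\end{equation}
By \eqref{eqn:indifference}, the curve $wV$ satisfies \eqref{eqn:tail} with equality. So $K(x)=\int_\xi^x(W-wV)$ satisfies $(1-x)K'+(1-\theta)K\le0$, which says that $K(x)(1-x)^{\theta-1}$ is non-increasing. As $K(\xi)=0$, we get $K\le0$ on $[\xi,1)$, and at $1$ by continuity. Therefore
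\begin{equation}
\label{eqn:c2}
u_0(\beta)=I(\beta)\le w\int_0^\beta V-\Delta.
\end{equation}
Next we bound the first price surplus. For $x\le\min(\xi,\alpha)$ we have $(\alpha-x)W(x)\le w(\alpha-x)(x/\xi)^{1/d}$. For $\xi<x<\alpha$, inequality \eqref{eqn:tail} gives
\[
(\alpha-x)W(x)\le\frac{\alpha-x}{1-x}\,(1-\xi)w\le(\alpha-\xi)w,
\]
because $(\alpha-x)/(1-x)$ is non-increasing in $x$. The last expression is the value of $w(\alpha-x)(x/\xi)^{1/d}$ at $x=\xi$. Hence, by \eqref{eqn:power},
\begin{equation}
\label{eqn:c3}
u_1(\alpha)\le wU\alpha(\alpha r)^{1/d}.
\end{equation}
Combining \eqref{eqn:c2}, \eqref{eqn:c3} and \eqref{eqn:Vform}, and then using $b\ge1-\theta$ and \eqref{eqn:c1}, we obtain
\[
a\,u_1(\alpha)+b\,u_0(\beta)\le wU-b\Delta\le u_\theta(1).
\]

\textit{Necessity.} For $z\in(\xi,1)$, let $V_z$ equal $V$ on $[0,z]$ and $V(z)(x/z)^{1/d}$ beyond $z$. On $[\xi,1)$ the elasticity of $V$ is $\theta x/(1-x)\ge1/d$. So $V_z\in\Ed$, and $V_z\le V$ on $[0,1)$. By \eqref{eqn:indifference} we have $u_\theta(1;V_z)\le U$, and by \eqref{eqn:power} we have $u_1(\alpha;V_z)\ge U\alpha(\alpha r)^{1/d}$. Finally, $u_0(\beta;V_z)\to\int_0^\beta V$ as $z\to1$. If \eqref{eqn:Vform} fails, then \eqref{eqn:general} fails at $p=1$ for $V_z$ with $z$ close to $1$.
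\end{proof}

\section{Proofs}
Except in the proof of Proposition \ref{prop:typewise}, we write $a=A\theta$, $b=B(1-\theta)$ and $\beta=(1-a)/b$. For $\theta\in(0,1/A)$ we then have $a+b\beta=1$ and $0<\beta\le1/B$.

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Proposition \ref{prop:reduction}]
Fix an instance and define
\begin{equation}
\label{eqn:gap}
\Gamma(\theta)=J_\theta^\star-A\theta J_1^\star-B(1-\theta)J_0^\star,\qquad\theta\in[0,1].
\end{equation}
Consider the set of points in $\R^2$ that dominate $(J_1(\pi),J_0(\pi))$ for some feasible $\pi$. It is convex by Lemma \ref{lem:duality}, and \eqref{eqn:guarantee} can be met for every $\epsilon$ exactly when $(AJ_1^\star,BJ_0^\star)$ lies in its closure. A line separating a point from this closure has a nonnegative normal, which we may scale to $(\theta,1-\theta)$. So \eqref{eqn:guarantee} can be met for every $\epsilon$ if and only if $\Gamma\le0$ on $[0,1]$.

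\textit{(c) implies (a).} We have $\Gamma(0)\le0$ since $B\ge1$. For $\theta\ge1/A$ we have $\Gamma(\theta)\le0$ since $J_\theta^\star\le J_1^\star$. For $\theta\in(0,1/A)$, let $\rho$ maximize $D_\theta$. Apply \eqref{eqn:criterion} to $W_j(\cdot,t)$ with $p=\mu_j(t)$, noting that it is trivial at $p=0$. Integrating, summing over $j$ and using $a+b\beta=1$ gives
\begin{equation}
\label{eqn:fitting}
J_\theta^\star=D_\theta(\rho)\le aD_1(\rho)+bD_0(\beta\rho)\le aJ_1^\star+bJ_0^\star.
\end{equation}

That (a) implies (b) is immediate.

\textit{(b) implies (c).} Suppose that \eqref{eqn:criterion} fails for some $W$, $p$ and $\theta$, with its left side exceeding its right side by $2\eta>0$. Let $y\in[0,p]$ be a bid attaining $u_1(p)$. We first show that $y<\beta p$. If $y\ge\beta p$, then the convexity of $I$ and the bound $I(y)\le yW(y)$ give
\begin{equation}
\label{eqn:largebid}
\frac{I(\beta p)}{\beta}\le p\,\frac{I(y)}{y}\le(p-y)W(y)+I(y)=u_1(p)+I(y).
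\end{equation}
Since $b\beta=1-a\le1-\theta$, the left side of \eqref{eqn:criterion} is then at most $u_1(p)+(1-\theta)I(y)\le u_\theta(p)$, a contradiction.

Put $C=W(\beta p)\ge W(y)$. We have $C>0$, as otherwise the left side of \eqref{eqn:criterion} would vanish. Choose $Z\in\W$ with $Z(p)\ge C$ and $\int_0^pZ\le\eta$. Consider one contract for $C$ items with deadline $1$, and two types with curves $W$ and $Z$. Bidding $p$ on both delivers at least $2C$ items, so Assumption \ref{ass:supply} holds.

One feasible plan bids $y$ on $W$ and buys the remaining $C-W(y)$ items from $Z$ with a bid of $p$. Another bids $\beta p$ on $W$ alone. These show that
\[
J_1^\star\le pC-u_1(p;W),\qquad J_0^\star\le\beta pC-u_0(\beta p;W).
\]
On the other hand, $J_\theta^\star\ge D_\theta(p)\ge pC-u_\theta(p;W)-\eta$. Since $a+b\beta=1$, these bounds give $\Gamma(\theta)\ge\eta>0$, and (b) fails.
\end{proof}

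\begin{proof}[Proof of Proposition \ref{prop:frontier}]
The family $\Ed$ contains $C(x/p)^n$ for all $n\ge1/d$, so Proposition \ref{prop:reduction} applies. Inequality \eqref{eqn:criterion} is \eqref{eqn:general} with $\alpha=1$. By Lemma \ref{lem:extremal}, it can fail only when $\beta>\xi$, that is, when $a+b\xi<1$. This is the stated range of $\theta$, and it lies within $(0,1/A)$. In this range \eqref{eqn:criterion} holds for all $W\in\Ed$ and $p>0$ if and only if \eqref{eqn:closedform} holds with $\alpha=1$, which is \eqref{eqn:frontier}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
\textit{(i)} The hypothesis implies $B>1$. We must verify \eqref{eqn:Gform} with $\alpha=1$ whenever $a+b\xi<1$. In that case $A\theta<1-(1-\theta)\xi=\theta/r$, so $r<1/A$. By \eqref{eqn:Gbounds}, together with $b\beta\le1$ and $\beta\le1/B$,
\[
b\,G(\beta)\le\frac{\theta\beta}{2(1-\beta)}\le\frac{\theta}{2(B-1)}\le A\theta U(1-A^{-1/d})\le aU(1-r^{1/d}).
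\]

\textit{(ii)} Let $\ell=\ln A$ and $\theta=1/(A\sqrt\ell)$. We may assume that $\ell\ge4$, and then $d\ge1$. We have $a=1/\sqrt\ell$ and $b\xi\le B/(\theta d)\le1/(2\sqrt\ell)$. Therefore
\[
b(\beta-\xi)=1-a-b\xi\ge1-\frac{3}{2\sqrt\ell}>0.
\]
Replace the second piece of $V$ by its tangent at $\xi$, to obtain
\[
L(x)=(x/\xi)^{1/d}\quad(0\le x\le\xi),\qquad L(x)=1+\frac{\theta(x-\xi)}{1-\xi}=1-\frac1d+\frac{x}{d\xi}\quad(x\ge\xi).
\]
The function $\ln L$ is continuously differentiable on $(0,\infty)$ and strictly concave on each piece, so $L$ is strictly log-concave. For $x\ge\xi$ its elasticity is $x/((d-1)\xi+x)\ge1/d$, so $L\in\Ed$.

Since $L\le V$ on $[0,1)$, \eqref{eqn:indifference} gives $u_\theta(1;L)\le U$. By \eqref{eqn:power}, $u_1(1;L)\ge Ur^{1/d}$. Direct integration gives $u_0(\beta;L)\ge U\beta+\theta(\beta-\xi)^2/2$. We also have $b\le B$ and $1-r^{1/d}\le\ln(1/\theta)/d$. So, for the curve $L$ and $p=1$, the left side of \eqref{eqn:criterion} minus its right side is at least
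\begin{align*}
\frac{b\theta(\beta-\xi)^2}{2}-aU(1-r^{1/d})
&\ge\frac{\theta}{2B}\Bigl[\bigl(b(\beta-\xi)\bigr)^2-\frac{2AB\ln(1/\theta)}{d}\Bigr]\\
&\ge\frac{\theta}{2B}\Bigl[\Bigl(1-\frac{3}{2\sqrt\ell}\Bigr)^2-(1-\delta)\Bigl(1+\frac{\ln\ell}{2\ell}\Bigr)\Bigr].
\end{align*}
The last bracket tends to $\delta$ as $A\to\infty$, so it is positive for all $A$ beyond some $A_0(\delta)$. The proof of Proposition \ref{prop:reduction} now gives the instance, with curves $L$ and $Z(x)=Cx^n$. Both are strictly log-concave members of $\Ed$.

Finally, fix $c>0$ and take $A=B=c\sqrt{d/\ln d}$. As $d\to\infty$, both $2AB\ln A/d$ and the left side of the condition in (i) tend to $c^2$. So (i) applies for large $d$ if $c>1$, and (ii) applies for large $d$ if $c<1$.
\end{proof}

\subsection{Additional Proofs}

\begin{proof}[Proof of Proposition \ref{prop:ends}]
The function $\Gamma$ in \eqref{eqn:gap} is concave, since $J_\theta^\star$ is an infimum of affine functions of $\theta$. It vanishes at $\theta=0$ if $B=1$, and at $\theta=1$ if $A=1$. A concave function on $[0,1]$ that vanishes at an end point and is nonpositive near it is nonpositive throughout. By \eqref{eqn:fitting} and Lemma \ref{lem:extremal}, it is therefore sufficient that $\beta>\xi$ and \eqref{eqn:Gform} hold, with $\alpha=1$, for all $\theta$ near the relevant end point. By Proposition \ref{prop:frontier}, a failure of \eqref{eqn:Gform} at any $\theta$ with $\beta>\xi$ excludes the pair. Write $k=d+1$.

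Let $B=1$ and $1<A<k$. Then $\beta>\xi$ is equivalent to $A(1+\theta d)<k$, which holds for small $\theta$. After division by $\theta$, the two sides of \eqref{eqn:frontier} tend to $UAk^{-1/d}$ and $A-1$ as $\theta\to0$. So the inequality holds near $0$ if $A>P_d$, and fails near $0$ if $A<P_d$.

Let $A=1$ and $1<B<k$. Then $\beta=1/B$, which exceeds $\xi$ for $\theta$ near $1$. Inequality \eqref{eqn:Gform} reads $G(\beta)\le\beta\theta U(1-r^{1/d})/(1-\theta)$. Since $r=1-(1-\theta)U$, its two sides tend, as $\theta\to1$, to
\[
\frac{\beta-1/k}{k}+\int_{1/k}^\beta\frac{x-1/k}{1-x}\dd x\qquad\text{and}\qquad\frac{\beta U}{k}.
\]
Their difference, multiplied by $k^2$, is the left side of \eqref{eqn:Q} minus its right side. This is strictly increasing in $\beta$, negative at $1/k$, and unbounded as $\beta\to1$. So \eqref{eqn:Q} has a unique solution. The inequality holds near $1$ if $B>Q_d$, and fails near $1$ if $B<Q_d$.

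Both $P_d$ and $Q_d$ lie in $(1,k)$. The remaining values of $A$ and $B$ are covered because the set of guarantees is closed and is preserved by increasing $A$ or $B$. Finally, with $c=k/Q_d$, equation \eqref{eqn:Q} becomes
\[
\int_1^c\frac{v-1}{1-v/k}\dd v=1-\frac ck.
\]
This gives $(c-1)^2/2\le1$, so $c$ is bounded, and then $(c-1)^2/2\to1$ as $k\to\infty$. Hence $Q_d/k\to1/(1+\sqrt2)=\sqrt2-1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:typewise}]
Consider the inequality
\begin{equation}
\label{eqn:typecriterion}
R\bigl[\theta u_1(p/R)+(1-\theta)u_0(p/R)\bigr]\le u_\theta(p).
\end{equation}
It holds for $\theta\in\{0,1\}$, since $Ru_\theta(p/R)=\sup_x[pW-Rf_\theta]$. For $\theta\in(0,1)$ it is \eqref{eqn:general} with $a=R\theta$, $B=R$ and $\alpha=\beta=1/R$. With these parameters $\beta>\xi$ means $1+\theta d>R$, and \eqref{eqn:closedform} is \eqref{eqn:typewise}.

\textit{Sufficiency.} Under the stated condition, Lemma \ref{lem:extremal} gives \eqref{eqn:typecriterion} for all $W\in\Ed$, $p\ge0$ and $\theta\in[0,1]$. Suppose that $R$ fails on some instance. We separate as in the proof of Proposition \ref{prop:reduction}, now with one coordinate for each $\vartheta\in\{0,1\}^M$. This gives a probability distribution on $\{0,1\}^M$ whose mean $\bar\vartheta$ satisfies $J_{\bar\vartheta}^\star>R\,\mathbb{E}J_\vartheta^\star$, where we have used $\mathbb{E}J_\vartheta(\pi)=J_{\bar\vartheta}(\pi)$. Let $\rho$ maximize $D_{\bar\vartheta}$. Applying \eqref{eqn:typecriterion} to type $j$ with $\theta=\bar\vartheta_j$ gives
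\[
J_{\bar\vartheta}^\star=D_{\bar\vartheta}(\rho)\le R\,\mathbb{E}D_\vartheta(\rho/R)\le R\,\mathbb{E}J_\vartheta^\star,
\]
a contradiction.

\textit{Necessity.} The values of $\theta$ that violate the stated condition form an open set. If it is nonempty, it contains a rational $\theta=m/n$. By Lemma \ref{lem:extremal}, some $W\in\Ed$ violates \eqref{eqn:typecriterion} at $p=1$, by a margin $\eta>0$. Let $y\le1/R$ attain $u_1(1/R)$. Take $n$ types with curve $W$, and one contract with deadline $1$ for
\[
C=mW(y)+(n-m)W(1/R)
\]
items. The violation implies $W(1/R)>0$, so $C>0$ and $W$ is unbounded, and Assumption \ref{ass:supply} holds. Suppose that $\vartheta$ has exactly $m$ ones. Bidding $y$ on its first price types and $1/R$ on the others shows that
\[
RJ_\vartheta^\star\le C-R\bigl[m\,u_1(1/R)+(n-m)u_0(1/R)\bigr]=C-nu_\theta(1)-n\eta.
\]
For any feasible plan, the average of $J_\vartheta(\pi)$ over these $\vartheta$ is $J_\theta(\pi)\ge D_\theta(1)=C-nu_\theta(1)$. So $J_\vartheta(\pi)\ge RJ_\vartheta^\star+n\eta$ for at least one of them.

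\textit{Growth rate.} Fix $c>0$ and let $R=cd/(2\ln d)$. With the parameters above, \eqref{eqn:Gform} reads
\[
R(1-\theta)G(1/R)\le\theta U\bigl(1-(r/R)^{1/d}\bigr).
\]
By \eqref{eqn:Gbounds}, the left side is at most $\theta/(2(R-1))$. The right side is at least $\theta U(1-R^{-1/d})$. Since $2(R-1)U(1-R^{-1/d})\to c$, the condition holds for large $d$ if $c>1$. If $c<1$, take $\theta=1/\sqrt{\ln d}$, so that $R\xi\to0$. By \eqref{eqn:Gbounds}, the left side is at least
\[
\frac{\theta(1-\theta)(1-R\xi)^2}{2R}=(1+o(1))\,\frac{\theta\ln d}{cd}.
\]
For large $d$ the right side is at most $\theta\ln(R/\theta)/d\le\theta\ln d/d$, so the condition fails.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hazard}]
\textit{A bound for one curve.} We claim that if $W\in\Hz$ and the bid $y$ attains $u_1(p)$, then
\begin{equation}
\label{eqn:hazard}
2I(p/2)\le u_1(p)+I(y).
\end{equation}
By scaling we may take $W=F$. If $u_1(p)=0$, then $F$ vanishes on $[0,p]$ and the claim is trivial. Otherwise $0<y<p$ and $F(y)>0$. If $y\ge p/2$, the claim is \eqref{eqn:largebid} with $\beta=1/2$. If $y<p/2$, then $F\le1$ gives
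\[
2I(p/2)\le2I(y)+p-2y=u_1(p)+I(y)+\Bigl[(p-y)(1-F(y))-\int_0^y(1-F)\Bigr].
\]
We show that the bracket is nonpositive. This is clear if $F(y)=1$. Otherwise, let $h$ be the right derivative of $-\ln(1-F)$, which is non-decreasing. The optimality of $y$ and the monotonicity of $h$ give, in turn,
\[
(p-y)h(y)(1-F(y))\le F(y)=\int_0^yh\,(1-F)\le h(y)\int_0^y(1-F).
\]
Since $F(y)>0$ we have $h(y)>0$, and dividing by it proves the claim.

\textit{Upper bounds.} The family $\Hz$ contains $C\min\{1,(x/p)^n\}$ for all $n\ge1$, so Proposition \ref{prop:reduction} applies. For $(A,B)=(1,2)$ we have $\beta=1/2$. By \eqref{eqn:hazard}, the left side of \eqref{eqn:criterion} is at most $u_1(p)+(1-\theta)I(y)\le u_\theta(p)$. So $(1,2)$ is a guarantee.

Now let $\pi$ be any first price optimal plan, and let $\rho$ maximize $D_1$. Since $J_1(\pi)=D_1(\rho)$, identity \eqref{eqn:lagrangian} forces $\rho\cdot S(\pi)=\rho\cdot C$ and, for every $j$ and almost every $t$,
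\[
\sum_i\gamma_{ij}\bigl[\rho_iW_j(x_{ij})-f_{j,1}(x_{ij})\bigr]=u_1(\mu_j).
\]
If $u_1(\mu_j)>0$, then $\sum_i\gamma_{ij}=1$ and every bid with $\gamma_{ij}>0$ attains $u_1(\mu_j)$. Using $f_0=f_1-I$ and \eqref{eqn:hazard}, we get
\[
\sum_i\gamma_{ij}\bigl[\rho_iW_j(x_{ij})-f_{j,0}(x_{ij})\bigr]\ge2u_0(\mu_j/2).
\]
This also holds if $u_1(\mu_j)=0$, since then its left side is nonnegative and its right side is zero. Identity \eqref{eqn:lagrangian} for the second price cost now gives $J_0(\pi)\le2D_0(\rho/2)\le2J_0^\star$.

\textit{Lower bounds.} Take $W(x)=F(x)=1-e^{-x}$, so that $I(x)=x-F(x)$. Fix $p>1$ and let $y_\theta\in[0,p]$ attain $u_\theta(p)$. At $\theta=0$ the unique maximizer is $p$. At $\theta=1$ it is the solution $y$ of $p-y=e^y-1$. By compactness and continuity, $y_\theta\to p$ as $\theta\to0$, and $y_\theta\to y$ as $\theta\to1$.

Suppose that $(1,B)$ is a guarantee. Combine \eqref{eqn:criterion} with $u_\theta(p)\le u_1(p)+(1-\theta)I(y_\theta)$, subtract $\theta u_1(p)$, divide by $1-\theta$ and let $\theta\to1$. This gives
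\[
p-B\le B\,I(p/B)\le u_1(p)+I(y)=p-2F(y).
\]
As $p\to\infty$ we have $F(y)\to1$, so $B\ge2$.

Suppose that $(A,1)$ is a guarantee. Here $\beta=1-(A-1)\theta+O(\theta^2)$. Combine \eqref{eqn:criterion} with $u_\theta(p)\le I(p)-\theta I(y_\theta)$, subtract $I(p)$, divide by $\theta$ and let $\theta\to0$. This gives $Au_1(p)\le(A-1)pF(p)$. The bid $\ln p$ shows that $u_1(p)\ge p-\ln p-1$. Therefore
\[
pF(p)\le A\bigl(pF(p)-u_1(p)\bigr)\le A(1+\ln p),
\]
which is false for large $p$.
\end{proof}

\end{document}
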